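# On the recovery of Generalized NK fitness functions from rank order

Claude

*Autonomous unpublished manuscript*

## Abstract

An assay usually reports an unknown increasing transformation of a latent fitness function. This global epistasis destroys the sparsity on which Compressed Sensing relies, and may preserve only the order of the measurements. We determine how many ranked sequences are needed to recover a Generalized NK (GNK) fitness function of sparsity $S$. Our results assume that the sequence length exceeds a fixed power of the neighborhood overlap and of logarithmic factors, and that the library is larger than any one neighborhood's table by such a factor. When the neighborhoods are known, the order of $N\ge(1+\varepsilon)S$ uniformly random sequences determines the function, up to location and scale, with root-mean-square error $S/N^2$ times such a factor. A linear program finds the estimate. For neighborhoods of equal size, the threshold $N=S$ is sharp even with exact fitness values, and no nonadaptive library improves on the rate $S/N^2$ by more than an overlap factor. When the neighborhoods are unknown, the same rate holds after oversampling by a power of the overlap and of logarithms. For sufficiently large, equally sized tables over a non-binary alphabet, and noiseless ranks, $(1+\varepsilon)S$ sequences again suffice.

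## Introduction

Experiments can measure only a minute fraction of all possible sequences, so it is important to know how many measurements determine the rest of a fitness function. Brookes, Aghazadeh and Listgarten [1] studied this question in the Generalized NK (GNK) model [2]. They calculated the number $S$ of nonzero Fourier coefficients and used Compressed Sensing [3] to predict that order $S\log q^L$ random measurements suffice, for sequences of length $L$ over an alphabet of size $q$.

That analysis assumes that the assay reports the sparse function itself. In practice, a latent property such as folding energy reaches the instrument through a nonlinearity of unknown shape. This effect, called global epistasis, creates apparent interactions of every order and is a major obstacle to interpreting fitness data [4, 5]. Brookes, Otwinowski and Sinai [6] argued that it undermines sparse recovery, and found empirically that ranking losses can nevertheless recover the latent function. Ranks have also been used to detect individual interactions [7]. To our knowledge, it has not been established how many ranked sequences are needed, or how accurately they determine a GNK fitness function.

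The closest theory concerns regression with an unknown link. Rank correlation [8], sliced inverse regression [9] and the generalized LASSO [10] have guarantees that decay as $N^{-1/2}$ in the number of measurements $N$. Faster decay is known for Gaussian covariates at low noise [11], and one-bit measurements give error of order $S/N$ up to logarithms [12]. Comparisons are also known to be powerful when they can be chosen adaptively [13]. A sharp threshold at the number of parameters is known for interpolating low-degree polynomials on random binary sequences, but from exact values [14].

Here we show that, for long sequences with limited neighborhood overlap, global epistasis costs asymptotically no additional measurements. For known neighborhoods of equal size, the error falls to nearly $1/S$ as $N$ passes $S$, and then decreases as $S/N^2$. Both the threshold and the rate are essentially optimal. We also show that no other choice of comparably sparse neighborhoods can explain the ranks with a substantially different function, and that for large tables the neighborhoods can be read from the ranks long before the function can be learned.

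The next two sections introduce the observation model and the GNK model.

## Fitness functions and global epistasis

We write $\mathbb E_s$ and $\Pr_s$ for averages over a uniformly random sequence $s$, and set $\langle a,b\rangle=\mathbb E_s[a(s)b(s)]$. A function is *standardized* if it has mean zero and norm one. An unknown nonlinearity absorbs location and scale, so our target is the standardized version $F$ of the latent function $f$. For a library $s_1,\dots,s_N$ we observe

$$y_n=g\big(F(s_n)+\xi_n\big),\qquad |\xi_n|\le\sigma/2. \tag{1}$$

Here $g$ is strictly increasing. Both $g$ and the errors $\xi_n$ are otherwise arbitrary, and may depend on $f$ and on the library.

We call $\hat f$ *$\sigma$-consistent* if

$$y_n\le y_m\quad\Longrightarrow\quad \hat f(s_n)\le \hat f(s_m)+\sigma. \tag{2}$$

The function $F$ is always $\sigma$-consistent. When $\sigma=0$, consistency means that $\hat f$ reverses no observed comparison.

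## The Generalized NK model

Each position $j$ has a neighborhood $V^{[j]}\ni j$ of size $K_j$, and a table $f_j$ indexed by the letters $s^{[j]}$ in that neighborhood. The fitness is $f(s)=\sum_j f_j(s^{[j]})$, and all table entries are independent $\mathcal N(0,1/L)$ variables.

Let $\mathcal V$ be the system of neighborhoods and $\mathcal T$ the family of all their subsets. Sums of tables on $\mathcal V$ form a vector space $\mathcal H(\mathcal V)$, whose dimension is the sparsity calculated in ref. 1:

$$S=\sum_{U\in\mathcal T}(q-1)^{|U|}.$$

Put $K=\max_jK_j$ and $Q=q^K$. The *overlap* $D$ is the largest number of neighborhoods that contain one position. For a tolerance $0<\varepsilon\le 1/2$, we collect the lower-order factors in

$$\ell=\frac{D}{\varepsilon}\log(N+S). \tag{3}$$

**All of our recovery results assume $L\ge\ell^C$**, where $C$ is a large absolute constant.

## Results

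Formal statements and proofs are given in Section S1.

### Recovery of GNK fitness functions from ranks

Let the library be sampled uniformly, with

$$N\ge\max\{(1+\varepsilon)S,\ \ell^CQ\}. \tag{4}$$

With probability at least $1-\varepsilon$, *every* standardized, $\sigma$-consistent $\hat f\in\mathcal H(\mathcal V)$ satisfies

$$\|\hat f-F\|\le \ell^C\left(\frac{S}{N^2}+\sigma\right) \tag{5}$$

(Theorem 1). Some condition involving $Q$ is needed, because a table entry that never occurs in the library is unconstrained. For neighborhoods of equal size, the second term in Eq. 4 can be dropped after increasing $C$.

The result holds more generally when the table entries have arbitrary means of at most $1/\varepsilon$ standard deviations. It therefore covers any sum of uniformly bounded tables after a Gaussian perturbation of relative size $\varepsilon$.

If $N\ge\ell^{10}S$, Eq. 5 also holds for consistent functions built on *any other* neighborhoods whose parameters $K$, $D$ and $S$ are no larger. In this sense the ranks separate specific from global epistasis uniquely.

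The rate $N^{-2}$ has a simple source. Among $N$ sequences there are about $S$ pairs whose latent fitnesses differ by only $S/N^2$, and the order of each pair is a constraint of that precision. By comparison, replacing ranks with normal quantiles introduces errors of order $N^{-1/2}$ into the fitness values.

### Limits on recovery

Suppose that all neighborhoods have the same size and are known. If $N\le(1-\varepsilon)S$, every method has error at least $\frac12\sqrt{\varepsilon/D}$, even with exact values and adaptively chosen sequences. If $N\ge\sqrt S$, every method that uses the ranks of a nonadaptive library has error at least

$$\frac{S}{20\sqrt D\,N^2}. \tag{6}$$

These statements fail with probability exponentially small in $\varepsilon S$ and in $S$, respectively (Theorem 2).

### Identification of neighborhoods from ranks

Now let the neighborhoods be unknown but of known common size $K$, and let $\sigma=0$. Choose $r\le K$ with $(q-1)^r\ge\ell^{12}$. A search beginning with all sets of $r$ positions finds the neighborhoods exactly, with probability at least $1-\varepsilon$, from

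$$N\ge \ell^4\,\frac{Lq^K}{(q-1)^{r/2}} \tag{7}$$

ranked sequences (Theorem 3). For amino acids and $r=K$, the dependence on $K$ is about $4.6^K$, whereas $S$ grows as $20^K$.

Any $N\ge(1+\varepsilon)S$ satisfies Eq. 7. Under these assumptions, Eq. 5 can therefore be attained in time $L^r\,\mathrm{poly}(N)$ without knowing either $g$ or the neighborhoods (Corollary 1).

## Discussion

In the regime studied here, the sparsity of a GNK fitness function with known, equally sized neighborhoods is its sample complexity, with leading constant one, even when only ranks are observed. For the large tables of Corollary 1 the neighborhoods need not be known, and the requirement is smaller than the prediction of ref. 1 by a factor of order $L\log q$. Because Eq. 5 concerns every consistent function, it applies to any ranking loss that is driven to zero within the model class. This supports the observations of ref. 6.

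The results have several limitations. They are asymptotic, and our powers of $\ell$ are too large to give numerical guarantees for a particular protein. We assume uniform libraries, no dominant table, and an assay that does not saturate. Eq. 5 gives stability to bounded latent noise, but does not describe the benefit of averaging independent noise. For unknown neighborhoods over a binary alphabet, or with small tables, we prove uniqueness at $N\ge\ell^{10}S$ but obtain neither the sharp threshold nor an efficient algorithm.

## Materials and Methods

### Linear program

For $\sigma=0$, sort the library by measurement as $s_{(1)},\dots,s_{(N)}$. Find table entries for which

$$\hat f(s_{(1)})\le\dots\le\hat f(s_{(N)}),\qquad \hat f(s_{(N)})-\hat f(s_{(1)})=1,$$

and standardize $\hat f$. A positive multiple of $f$ is feasible unless all measurements are equal.

### Neighborhood search

Use the first $\lfloor N/2\rfloor$ sequences as a reference. Give each remaining sequence the score $z(s)$, the fraction of reference measurements that do not exceed its own. From the remaining sequences form $G=\lceil40K\log L\rceil$ disjoint pairs of groups, each group of size $n=\lfloor N/4G\rfloor$. A pair of groups $A,A'$ votes for a set of positions $U$ if

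$$\frac1{n^2}\sum_{s\in A,\ s'\in A'}z(s)z(s')\prod_{i\in U}\big(q\,\mathbf 1[s_i=s_i']-1\big)\ \ge\ \frac{(q-1)^{|U|}}{100\,LQ}. \tag{8}$$

Accept $U$ if a majority votes for it. Test all sets of size $r$, then repeatedly test all one-position extensions of accepted sets. Return the accepted sets of size $K$.

### Standard neighborhood schemes

The Adjacent, Block and Structural schemes of ref. 1 have $D=K$. The Random scheme has $D=O(K+\log L)$ with probability tending to one, by a binomial tail bound. For all four schemes and large $L$, the condition $L\ge\ell^C$ holds whenever $\log(N+S)$ and $1/\varepsilon$ are at most a small fixed power of $L$.

## S1 Proofs

### S1.1 Preliminaries

Put $M=N+S$. Since $S\ge\max\{Q,\,1+L(q-1)\}$, each of $DK$, $2\log M$ and $1/\varepsilon$ is at most $\ell$. The hypothesis $L\ge\ell^C$ gives $\log M\ge C\log2$, so we may assume that $\log M$ and $\ell$ exceed any absolute constant. The constants in $c>0$ and $O(\cdot)$ are absolute. "With high probability" means with probability $1-O(1/\ell)$. A bounded number of such events hold together with probability at least $1-\varepsilon$.

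We identify sequences with $\mathbb Z_q^L$ and use its characters $\chi$, which have modulus one. The support of $\chi$ is the set of positions on which it depends. At most $M^K\le e^{\ell^2}$ characters have support of size at most $K$.

Let $\Pi_U$ project onto the span of the $d_U=(q-1)^{|U|}$ characters with support $U$. In any real orthonormal basis of this span, the coefficients of a GNK function are independent normal variables with variance

$$\lambda_U=\frac1L\sum_jq^{-K_j}\,\mathbf 1[U\subseteq V^{[j]}],$$

independently for different $U$. This is Theorem 1 of ref. 1 in our normalization.

We use two inequalities for independent random vectors $X_i\in\mathbb R^p$ [15].

- *Bernstein.* If the $X_i$ are centered, $|X_i|\le b$ and $\sum\mathbb E|X_i|^2\le v$, then $\Pr[|\sum X_i|\ge t]\le(p+1)e^{-t^2/(2v+2bt/3)}$.
- *Chernoff.* If $|X_i|^2\le b$ and $\sum\mathbb EX_iX_i^T\succeq mI$, then $\sum X_iX_i^T\succeq mI/2$ except with probability $pe^{-m/8b}$.

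### S1.2 Recovery from ranks

Call a neighborhood system $\mathcal V'$ *admissible* if its parameters $K$, $D$ and $S$ do not exceed those of $\mathcal V$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, $\sigma\ge0$ and $L\ge\ell^C$. Let the table entries be independent normal variables with variance $1/L$ and means of absolute value at most $1/(\varepsilon\sqrt L)$. Let $s_1,\dots,s_N$ be independent uniform sequences, independent of $f$. Each statement below holds with probability at least $1-\varepsilon$, simultaneously for all observations of the form of Eq. 1.*

*(a) If Eq. 4 holds, every standardized $\sigma$-consistent $\hat f\in\mathcal H(\mathcal V)$ satisfies Eq. 5.*

*(b) If $N\ge\ell^{10}S$, the same is true in $\mathcal H(\mathcal V')$ for every admissible $\mathcal V'$.*

We state five lemmas, deduce the theorem, and then prove the lemmas. The possible errors form the set

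$$\mathcal D=\bigcup_{\mathcal V'\text{ admissible}}\big\{\delta\in\mathcal H(\mathcal V)+\mathcal H(\mathcal V'):\ \langle\delta,1\rangle=\langle\delta,F\rangle=0\big\}.$$

The first lemma says that no such error resembles a nonlinear function of $F$, even at very fine resolution. Let $\gamma$ be the standard normal law.

**Lemma 1.** *With high probability over $f$, changing at most $K$ letters changes $F$ by at most one, and for all $\delta\in\mathcal D$ and all intervals $I$ of finite length $|I|\ge M^{-3}$,*

$$\big|\Pr\nolimits_s[F\in I]-\gamma(I)\big|\le\ell^{-10}|I|,\qquad \big|\mathbb E_s[\delta\,\mathbf 1_I(F)]\big|\le\ell^{-10}|I|\,\|\delta\|.$$

In the remaining lemmas we fix such an $f$. Extreme fitnesses are widely spaced, so we need to know that errors cannot hide there. Set $T=3+\sqrt{8\log\ell}$.

**Lemma 2.** *We have $\Pr_s[|F|>T-2]\le2\ell^{-4}$, and $\mathbb E_s[\delta^2\,\mathbf 1_{|F|>T-2}]\le0.01\|\delta\|^2$ for all $\delta\in\mathcal D$.*

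Divide $[-T,T]$ into $B\le M^2$ consecutive *bins* of equal $\gamma$-measure, and assign $s$ to the bin containing $F(s)$, if any. The normal density is at least $\ell^{-9}$ on $[-T,T]$, so bin widths lie between $2/B$ and $w:=\ell^9/B$. Lemma 1 gives

$$\frac{0.9}B\le\Pr\nolimits_s[\text{bin }b]\le\frac{1.1}B,\qquad\big|\mathbb E_s[\delta\mid\text{bin }b]\big|\le0.01\|\delta\|. \tag{S1}$$

A bin is *inner* if it lies in $[-T+1,T-1]$. When $w\le1$, the inner bins cover $[-T+2,T-2]$, and there are at least $1/w$ further bins on each side.

**Lemma 3.** *Let $X_1,\dots,X_m$, with $m\le M^2$, be independent random real linear functionals with $|X_i(h)|\le2\|h\|_\infty$. Let suprema range over $\delta\in\mathcal D$ with $\|\delta\|\le1$, and suppose $\sup\sum_i\mathbb EX_i(\delta)^2\le\Lambda$. For $\zeta(x)=x^2$ or $\zeta(x)=x_+^2$,*

$$\mathbb E\sup\Big|\sum_i\big[\zeta(X_i(\delta))-\mathbb E\zeta(X_i(\delta))\big]\Big|=O\big(\ell^3\sqrt{S\Lambda}+\ell^6S\big).$$

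Applying this to evaluation at the library sequences, and then Markov's inequality, shows that for $N\ge S$, with high probability,

$$\sum_n\delta(s_n)^2\le\ell^8N\|\delta\|^2\quad\text{for all }\delta\in\mathcal D. \tag{S2}$$

The next lemma handles large libraries through nearly tied pairs.

**Lemma 4.** *Let $N\ge\ell^{10}S$ and $B=\lceil N^2/(\ell^{10}S)\rceil$, and let $t\ge1$ be an integer with $tw\le1$. With high probability, for every $\delta\in\mathcal D$ there are library sequences $s$ in some bin $b$ and $s'$ in bin $b+t$ with $\delta(s)-\delta(s')\ge c\|\delta\|$.*

Near the threshold we must use almost every sequence. We do so through the variation within bins, as in sliced inverse regression [9].

**Lemma 5.** *Assume Eq. 4, $B\le N/\ell^9$ and $w\le1$. With high probability, each bin contains between $N/2B$ and $2N/B$ library sequences, and*

$$\sum_{b\ \mathrm{inner}}\ \sum_{s_n\text{ in bin }b}\big(\delta(s_n)-h_b\big)^2\ge\ell^{-23}N\|\delta\|^2$$

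*for all $\delta\in\mathcal D\cap\mathcal H(\mathcal V)$ and all real numbers $h_b$.*

*Proof of Theorem 1.* Since $\|\hat f-F\|\le2$, we may assume that $E:=S/N^2+\sigma\le\ell^{-70}$. Write $\hat f=aF+\delta$, with $\delta\in\mathcal D$ and $a^2+\|\delta\|^2=1$. Eqs. 1 and 2 imply, for library sequences,

$$F(s')-F(s)\ge\sigma\quad\Longrightarrow\quad\hat f(s)\le\hat f(s')+\sigma. \tag{S3}$$

*Large libraries.* Suppose $N\ge\ell^{10}S$. Apply Lemma 4 with $t=1+\lceil\sigma B\rceil$, for which $(t+1)w\le\ell^{20}E\le1$. The resulting pair has $\sigma\le F(s')-F(s)\le(t+1)w$. By Eq. S3,

$$c\|\delta\|\le\delta(s)-\delta(s')\le(t+1)w+\sigma.$$

Hence $\|\delta\|\le\ell^{21}E$.

*Libraries near the threshold.* It remains to treat (a) with $N<\ell^{10}S$. Take $B=\lfloor\min\{N/\ell^9,1/\sigma\}\rfloor$ and $k=\lceil\ell^{32}\rceil$. Then $w\le2\ell^{28}E$, so $4k+2\le1/w$.

Let $u_b$ and $\bar\delta_b$ be the library averages of $\hat f$ and $\delta$ in bin $b$. Every bin has width at least $\sigma$. By Eq. S3, the library values of $\hat f$ in bin $b$ lie in $[u_{b-2}-\sigma,\,u_{b+2}+\sigma]$ for $3\le b\le B-2$. Let $e_b\ge0$ be the length of this interval. These lengths telescope in steps of four, so

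$$\sum_{i=0}^{k-1}e_{b+4i}^2\le\big(u_{b+4k-2}-u_{b-2}+2k\sigma\big)^2\le3\bar\delta_{b+4k-2}^2+3\bar\delta_{b-2}^2+O\big(k^2(w+\sigma)^2\big).$$

Sum this over all $b$ for which it is defined. Each inner bin appears $k$ times on the left. By Eq. S2 and the bin counts, $\sum_b\bar\delta_b^2\le2B\ell^8\|\delta\|^2$.

The library values of $\delta$ in bin $b$ differ by at most $e_b+w$. Lemma 5 with $h_b=\bar\delta_b$ therefore gives

$$\ell^{-23}\|\delta\|^2\le\frac2B\sum_{b\ \mathrm{inner}}(e_b+w)^2=O\left(\frac{\ell^8}k\|\delta\|^2+k(w+\sigma)^2\right).$$

Absorbing the first term on the right yields $\|\delta\|\le\ell^{28}(w+\sigma)\le\ell^{57}E$.

*The sign of $a$.* In both cases $\|\delta\|\le\ell^{-13}$. By Lemma 1, with high probability at least $N/10$ library sequences have $F\in[1,2]$, and as many have $F\in[-2,-1]$. By Eq. S2, each group contains a sequence with $|\delta|\le0.1$. Applying Eq. S3 to these two gives $a\ge-1/2$. Thus $a=\sqrt{1-\|\delta\|^2}$, and $\|\hat f-F\|\le2\|\delta\|$. □

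*Proof of Lemma 1.* With high probability all table entries have absolute value at most $\ell/\sqrt L$. Let $\nu=\|f-\mathbb E_sf\|$. Each neighborhood meets at most $\ell$ neighborhoods, so $\nu^2\le4\ell^3\le\ell^4$.

When the means are zero, $\nu^2$ has expectation $1-\lambda_\emptyset\ge1/2$ and variance at most $2\max_{U\ne\emptyset}\lambda_U\le D/L$. Nonzero means increase $\nu^2$ stochastically. Hence $\nu\ge1/2$ with high probability. Thus $F$ is a sum of centered tables bounded by $4\ell/\sqrt L$. Changing $K$ letters affects at most $\ell$ tables, which proves the first claim.

*Low frequencies.* We use Tikhomirov's method [16]. Put $\mu(\omega)=\mathbb E_se^{i\omega F}$. Let $h$ be a centered function of a set $U$ of at most $K$ positions. Write $F=F_1+F_2+F_3$, where $F_1$ contains the tables meeting $U$, $F_2$ the other tables meeting those, and $F_3$ the rest. Then

$$|\omega|(|F_1|+|F_2|)\le\eta:=4|\omega|\ell^3/\sqrt L.$$

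The variable $h$ is independent of $F_2+F_3$, and $(h,F_1)$ is independent of $F_3$. Therefore

$$\begin{aligned}\mathbb E_s[he^{i\omega F}]&=\mathbb E_s\big[h\,(e^{i\omega F_1}-1)\,e^{i\omega(F_2+F_3)}\big]\\&=i\omega\,\mathbb E_s[hF_1]\;\mathbb E_se^{i\omega F_3}+O(\eta^2\|h\|)\\&=i\omega\langle h,F\rangle\mu(\omega)+O(\eta^2\|h\|).\end{aligned}$$

Any centered $\delta\in\mathcal H(\mathcal V)+\mathcal H(\mathcal V')$ is an orthogonal sum of at most $2L$ such functions $\delta_j$: assign each component $\Pi_U\delta$ to one neighborhood containing $U$. Since $\sum\|\delta_j\|\le\sqrt{2L}\|\delta\|$,

$$\mathbb E_s[\delta e^{i\omega F}]=i\omega\langle\delta,F\rangle\mu(\omega)+O\big(\omega^2\ell^6L^{-1/2}\|\delta\|\big). \tag{S4}$$

The main term vanishes on $\mathcal D$. Taking $\delta=F$ instead gives $\mu'=-\omega\mu+O(\omega^2\ell^6L^{-1/2})$. Integrating, $|\mu(\omega)-e^{-\omega^2/2}|=O(|\omega|^3\ell^6L^{-1/2})$.

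*High frequencies.* Because $j\in V^{[j]}$, the variance of $f(s)-f(s')$ is at least $2/L$ times the Hamming distance between $s$ and $s'$. For every character $\chi$, it follows that

$$\mathbb E_f\big|\mathbb E_s\chi e^{i\omega f}\big|^2\le\left(\frac{1+e^{-\omega^2/L}}2\right)^L\le e^{-\min(\omega^2,L)/4}.$$

Put $\tau=M^{-10}$ and sum over characters with support of size at most $K$, including the constant one. By Markov's inequality, with high probability,

$$\sum_\chi\int_{|\omega|\ge\ell^2}\big|\mathbb E_s\chi e^{i\omega f}\big|\,e^{-\tau^2\omega^2/8}\,d\omega\le e^{-\ell}.$$

Since $1/2\le\nu\le\ell^2$, this controls the frequencies $|\omega|\ge\ell^4$ of $F$. Combining the two ranges, for all unit $\delta\in\mathcal D$,

$$\int\Big(\big|\mathbb E_s\delta e^{i\omega F}\big|+\big|\mu(\omega)-e^{-\omega^2/2}\big|\Big)e^{-\tau^2\omega^2/2}\,d\omega=O\big(\ell^{22}L^{-1/2}+\ell^2e^{-\ell}\big)\le\ell^{-11}.$$

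*Intervals.* Let $Z$ be standard normal and $h_I(x)=\Pr[x+\tau Z\in I]$. Fourier inversion gives, for every bounded interval $I$,

$$|\mathbb E_s\delta h_I(F)|\le\ell^{-11}|I|,\qquad|\mathbb E_sh_I(F)-\mathbb Eh_I(Z)|\le\ell^{-11}|I|.$$

For $u\ge0$ we have $\Pr[Z\ge u]\le3\Pr[u\le Z\le u+1]$. Hence $|\mathbf 1_I-h_I|\le3\sum_xh_{[x-\tau,x+\tau]}$, where $x$ ranges over the endpoints of $I$. By the last display, the mean of this bound at $F$, and at $Z$, is $O(\tau)$. Since $\|\delta\|_\infty\le\sqrt{2S}$, replacing $h_I$ by $\mathbf 1_I$ costs $O(\sqrt S\tau)\le\ell^{-11}M^{-3}$. □

*Proof of Lemma 2.* Let $\mathcal E=\{|F|>T-2\}$. By Lemma 1, its probability conditional on any $K$ letters is at most

$$\Pr\nolimits_s[|F|>T-3]\le\ell^{-4}+2T\ell^{-10}\le p:=2\ell^{-4}.$$

Decompose $\delta=\sum\delta_j$ as before Eq. S4. Greedily color the $2L$ neighborhoods with at most $2DK\le2\ell$ colors, so that neighborhoods of one color are disjoint.

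Within a color the $\delta_j$ are independent and centered. Let $v=\sum\|\delta_j\|^2$ over that color, and write $(\sum\delta_j)^2=\sum\delta_j^2+R$. Then $\mathbb E_sR^2\le2v^2$, so

$$\mathbb E_s\Big[\Big(\sum\delta_j\Big)^2\mathbf 1_{\mathcal E}\Big]\le(p+\sqrt{2p})\,v\le3\ell^{-2}v.$$

The Cauchy–Schwarz inequality over colors gives $\mathbb E_s[\delta^2\mathbf 1_{\mathcal E}]\le(6/\ell)\|\delta\|^2$. □

*Proof of Lemma 3.* We follow Rudelson and Vershynin [17]. Condition on the $X_i$. Put $\hat\Lambda=\sup\sum X_i(\delta)^2$ and $\|h\|_X=\max_i|X_i(h)|$. Both choices of $\zeta$ satisfy $|\zeta(x)-\zeta(y)|\le|x-y|(|x|+|y|)$. The process $\sum_i\pm\zeta(X_i(\delta))$, with independent random signs, therefore has subgaussian increments for the distance $2\hat\Lambda^{1/2}\|\delta-\delta'\|_X$.

Let $\mathcal N(u)$ be the covering number of the index set in $\|\cdot\|_X$. Each $\delta$ uses at most $2S$ of at most $e^{\ell^2}$ characters. It therefore lies in $2\sqrt S$ times the symmetric convex hull of their real and imaginary parts. By Hoeffding's inequality, an average of $O(S\ell/u^2)$ random vertices approximates it within $u$. Thus

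$$\log\mathcal N(u)=O(S\ell^3/u^2)\qquad\text{for }1\le u=O(\sqrt S).$$

For $u<1$, counting supports and comparing volumes gives $\log\mathcal N(u)=O(S(\ell^2+\log(1/u)))$. The diameter is $O(\sqrt S)$, so $\int\sqrt{\log\mathcal N(u)}\,du=O(\ell^3\sqrt S)$.

Symmetrization and Dudley's entropy bound show that the expected deviation is $O(\ell^3(S\,\mathbb E\hat\Lambda)^{1/2})$. For $\zeta(x)=x^2$ this implies $\mathbb E\hat\Lambda=O(\Lambda+\ell^6S)$. Substituting this estimate proves both cases. □

*Proof of Lemma 4.* Put $P=\ell^{10}S$, so that $B\ge N$ and $P/2\le N^2/B\le P$. Extend the library to an infinite independent sequence. Take from its beginning two successive samples whose sizes are independent Poisson variables of mean $N/4$. With high probability both lie within the library.

Call $b\le B-t$ *occupied* if the first sample meets bin $b$ and the second meets bin $b+t$. In that case let $s,s'$ be the first such sequences and put $X_b(\delta)=\delta(s)-\delta(s')$. Otherwise put $X_b=0$.

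The $X_b$ are independent. By Eq. S1, each index is occupied with probability of order $(N/B)^2$. With high probability there are $O(P)$ occupied indices, and Lemma 3 applies with $\Lambda=O(P)$.

Fix a unit $\delta$, and let the $Y_b$ be independent with the laws of $\delta$ conditional on the bins. Their means are at most $0.01$ in absolute value. Jensen's inequality, applied to each variable in turn, gives

$$2\,\mathbb E(Y_b-Y_{b+t})_+^2\ge\mathbb E(Y_b-0.01)_+^2+\mathbb E(-Y_{b+t}-0.01)_+^2.$$

Each inner bin occurs in both roles. Using $(|x|-0.01)_+^2\ge x^2/2-10^{-4}$, Eq. S1 and Lemma 2,

$$\sum_b\mathbb E(Y_b-Y_{b+t})_+^2\ge\frac12\sum_{b\ \mathrm{inner}}\left(\frac12\mathbb EY_b^2-10^{-4}\right)\ge\frac B5.$$

Hence $\sum_b\mathbb EX_b(\delta)_+^2\ge cP$. Lemma 3 bounds the expected uniform deviation by $O(P/\ell^2)$. With high probability, then, $\sum_bX_b(\delta)_+^2\ge cP/2$ for every unit $\delta\in\mathcal D$. Only $O(P)$ terms are nonzero, so one of them exceeds a positive absolute constant. □

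*Proof of Lemma 5.* The bin counts follow from Eq. S1 and a binomial tail bound.

Identify $\mathcal H(\mathcal V)$ with $\mathbb R^S$ through an orthonormal basis, and let $\phi(s)$ represent evaluation at $s$. Then $|\phi(s)|^2=S$. For any symmetric matrix $A$,

$$\mathbb E_s\,\phi^TA\phi=\operatorname{tr}A,\qquad\operatorname{Var}_s(\phi^TA\phi)\le2DQ\|A\|_{\mathrm F}^2. \tag{S5}$$

To see this, expand the quadratic form in products $\bar\chi\chi'$. If such a product equals a given nonconstant character, one factor must involve a fixed position in that character's support. At most $DQ$ characters in the model do so. There are thus at most $2DQ$ such pairs, and Eq. S5 follows from Parseval's identity and Cauchy–Schwarz.

Let $\Pi$ project onto the subspace $\mathcal D\cap\mathcal H(\mathcal V)$. For $s$ in an inner bin $b$, put $\psi(s)=(\Pi\phi(s),\sqrt B\,\mathbf e_b)$, where the coordinate vectors $\mathbf e_b$ are indexed by inner bins. Otherwise put $\psi(s)=0$. Eq. S1 and Lemma 2 give $\mathbb E_s\psi\psi^T\succeq0.8I$. Also $|\psi|^2\le2N$.

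It suffices to prove that $\sum_n\psi(s_n)\psi(s_n)^T\succeq\ell^{-23}NI$. Split this sum as $G_1+G_2$, with $N_2=\lceil\varepsilon N/8\rceil$ terms in $G_2$ and $N_1$ in $G_1$. Eq. 4 implies $S\le(1-\varepsilon/2)N_1$. Put $d=N/\ell^9$ and $\kappa=\varepsilon d/32$.

*The first sample leaves few weak directions.* We use the leave-one-out resolvent identity from the theory of sample covariance matrices [18]. For $n\le N_1$, let $x_n=\phi(s_n)$ if $s_n$ is in an inner bin, and $x_n=0$ otherwise. Define

$$H=\sum_nx_nx_n^T,\qquad R_n=(H-x_nx_n^T+\kappa I)^{-1},\qquad t_n=x_n^TR_nx_n.$$

The Sherman–Morrison formula gives

$$\sum_n\frac{t_n}{1+t_n}=\operatorname{tr}H(H+\kappa I)^{-1}\le S. \tag{S6}$$

Call $n$ *bad* if $\operatorname{tr}R_n\ge d/2\kappa$ but $t_n<d/4\kappa=8/\varepsilon$. The matrix $R_n$ is independent of $s_n$, and $\|R_n\|_{\mathrm F}^2\le\operatorname{tr}R_n/\kappa$. Lemma 2, Eq. S5 and Chebyshev's inequality give

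$$\Pr[n\text{ is bad}]\le2\ell^{-4}+16DQ/d\le3\ell^{-4}.$$

With high probability, at most $\varepsilon N_1/8$ indices are bad.

If $H$ had at least $d$ eigenvalues below $\kappa$, every $R_n$ would have trace at least $d/2\kappa$. The left side of Eq. S6 would then be at least $(1-\varepsilon/8)^2N_1>S$, a contradiction. By the min–max principle, the span $W$ of the eigenvectors of $G_1$ with eigenvalue below $\kappa$ has dimension at most $d+B\le2d$.

*The second sample covers those directions.* Condition on $W$, and let $\Pi_W$ be its projection. The map $A:x\mapsto\Pi_W(\Pi x,0)$ is a contraction that annihilates constants, and $\|A\|_{\mathrm F}^2\le2d$.

Assign interactions to neighborhoods as before. Then $A\phi$ is a sum of centered vectors, one for each neighborhood, with norms at most $\sqrt Q\le\sqrt d$ and total second moment at most $2d$. They split into at most $\ell$ classes of independent vectors. Bernstein's inequality in each class gives $|A\phi|\le\ell^3\sqrt d$, except with probability $O(\ell Me^{-\ell^2})$.

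Outside this event, $|\Pi_W\psi|^2\le4\ell^6d$. Discarding the event leaves a second-moment matrix of at least $I/2$ on $W$. The matrix Chernoff inequality now gives $\Pi_WG_2\Pi_W\succeq(N_2/4)\Pi_W$, except with probability $Ne^{-c\ell^2}$.

*Combining the samples.* Eq. S2 and the bin counts give $\|G_2\|\le\ell^9N$. Write a unit vector as $v=v_W+v'$ with $v'\perp W$. If $|v'|\ge\ell^{-6}$, then $v^TG_1v\ge\kappa\ell^{-12}\ge\ell^{-23}N$. Otherwise,

$$\sqrt{v^TG_2v}\ge\tfrac12\sqrt{N_2}\,|v_W|-\ell^{9/2}\sqrt N\,|v'|\ge\sqrt N/\ell.\qquad\square$$

### S1.3 Limits on recovery

**Theorem 2.** *Let $f$ be a GNK fitness function whose neighborhoods all have size $K$, with $S\ge5$. Any estimator $\hat f$, even one that is randomized and knows the neighborhoods, obeys the following bounds.*

*(a) If it observes exact values of $f$ at $N\le(1-\varepsilon)S$ adaptively chosen sequences, then $\|\hat f-F\|\ge\frac12\sqrt{\varepsilon/D}$ with probability $1-O(e^{-c\varepsilon S})$.*

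*(b) If it observes the noiseless order of $N\ge\sqrt S$ sequences chosen independently of $f$, then $\|\hat f-F\|\ge S/(20\sqrt D\,N^2)$ with probability at least $1-8\sqrt D\,2^{-S}$.*

*Proof.* Let $\beta\in\mathbb R^{S-1}$ be the vector of nonconstant coefficients, so that $F=\beta/|\beta|$. We have $\beta=\Sigma^{1/2}x$, where $x$ is standard normal and the eigenvalues of $\Sigma$ lie in $[1/LQ,\,D/LQ]$. Projecting $\hat f$ onto this coefficient space cannot increase its error.

(a) Reveal the constant coefficient as well. Conditional on the data, $x$ remains standard normal along a subspace of dimension at least $\varepsilon S-1$. Its squared distance from the line spanned by $\Sigma^{-1/2}\hat f$ is therefore at least a chi-squared variable with at least $\varepsilon S-2$ degrees of freedom. With the stated probability, this is at least $\varepsilon S/2$ and $|x|^2\le2S$. Then

$$\|\hat f-F\|^2\ge\frac{\operatorname{dist}(\beta,\mathbb R\hat f)^2}{|\beta|^2}\ge\frac{\varepsilon}{4D}.$$

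(b) We count orderings as in ref. 19, and compare volumes as in the one-bit bound of ref. 12. Fix the library and the estimator's randomness. Fewer than $N^2$ hyperplanes through the origin determine the order. They cut $\mathbb R^{S-1}$ into at most $2(eN^2/(S-2))^{S-2}$ regions, and each region gives one estimate.

The density of $F$ relative to the uniform law on the sphere is $(\det\Sigma)^{-1/2}(\theta^T\Sigma^{-1}\theta)^{-(S-1)/2}\le D^{(S-1)/2}$. A ball of radius $\rho\le1/20$ contains at most a fraction $(2\rho)^{S-2}$ of the sphere. For $\rho=S/(20\sqrt DN^2)$, the probability of error at most $\rho$ is therefore at most

$$2\sqrt D\left(\frac{eS}{10(S-2)}\right)^{S-2}\le8\sqrt D\,2^{-S}.\qquad\square$$

### S1.4 Identification of neighborhoods

Detecting the variance in a block of coefficients is easier than estimating the coefficients. A related square-root phenomenon for a single table is known in feature selection [20].

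**Theorem 3.** *Let $f$ be a GNK fitness function whose neighborhoods all have known size $K$. Suppose $L\ge\ell^C$, $r\le K$, $(q-1)^r\ge\ell^{12}$, and Eq. 7 holds. Given the noiseless order of $N$ independent uniform sequences, with probability at least $1-\varepsilon$ the neighborhood search returns exactly the distinct neighborhoods, after at most $\binom Lr+L^22^K$ tests.*

*Proof.* The field $f^\circ=(f-\mathbb E_sf)/\sqrt{1-\lambda_\emptyset}$ has standard normal values. Its correlation is $\rho(s,s')=\sum_\chi p_\chi\chi(s-s')$, where $p$ is a probability distribution on nonconstant characters. We have $p_\chi\le2D/LQ$, and the characters involving a given position have total mass at most $2D/L$. For independent uniform $s,s'$, the correlation has mean zero and second moment at most $2D/LQ$.

Let $\Gamma$ be the normal distribution function, and put $\theta_U=d_U/LQ$. We consider all sets with $r\le|U|\le K$.

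*The scores approximate $\Gamma(f^\circ)$.* For jointly normal variables $Z_0,Z_1,Z_2$ with standard marginals, consider

$$\mathbb E\big[(\mathbf 1_{Z_1\le Z_0}-\Gamma(Z_0))(\mathbf 1_{Z_2\le Z_0}-\Gamma(Z_0))\big].$$

As a function of their three correlations, this is bounded, smooth near the origin, and zero at the origin. It therefore equals a linear function plus $O$(the sum of the squared correlations). The linear part vanishes on averaging over sequences. Expanding the square gives

$$\mathbb E\|z-\Gamma(f^\circ)\|^2=O(1/N+D/LQ).$$

By Markov's inequality, with high probability $\|z-\Gamma(f^\circ)\|\le0.01\sqrt{\theta_U}$ for all $U$ under consideration.

*The nonlinear part is small in every block.* Write $\Gamma(x)=\frac12+\alpha x+h(x)$ with $\alpha=1/(2\sqrt\pi)$. The normalized Hermite coefficients $h_k$ of $h$ vanish for $k<2$, and $\sum kh_k^2=\mathbb Eh'(Z_0)^2\le1$. By the Hermite covariance formula,

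$$\mathbb E_f\big|\mathbb E_s\bar\chi\,h(f^\circ)\big|^2=\sum_{k\ge2}h_k^2\,p^{*k}(\chi),$$

where $p^{*k}$ is the law of a product of $k$ independent characters with law $p$.

For this product to equal a nonconstant $\chi$, some factor must involve a fixed position in the support of $\chi$. Any one other factor is then determined by the rest. Hence $p^{*k}(\chi)\le k(2D/L)(2D/LQ)$, and

$$\mathbb E\|\Pi_Uh(f^\circ)\|^2\le(4D^2/L)\,\theta_U.$$

The norm $\|\Pi_Uh(f^\circ)\|$ is $\sqrt{2D/LQ}$-Lipschitz in the standardized Gaussian coefficients. By Gaussian concentration, it exceeds its mean by $\ell^2\sqrt{2D/LQ}$ with probability at most $e^{-\ell^4/2}$. There are at most $e^{\ell^2}$ sets $U$, so with high probability all these norms are at most $0.01\sqrt{\theta_U}$.

*Separation.* If $U\notin\mathcal T$, then $\Pi_Uf^\circ=0$. If $U\in\mathcal T$, a chi-squared tail bound gives $\|\Pi_Uf^\circ\|^2\ge\theta_U/2$ except with probability $e^{-d_U/16}$. With high probability, the quantities $e_U=\|\Pi_Uz\|^2$ therefore satisfy

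$$e_U\le0.0004\,\theta_U\quad(U\notin\mathcal T),\qquad e_U\ge0.03\,\theta_U\quad(U\in\mathcal T).$$

*The votes.* Condition on $f$ and the reference sample. The left side of Eq. 8 is the inner product of two independent unbiased estimates of the coefficient vector of $\Pi_Uz$. Since $0\le z\le1$, each estimate has covariance at most $I/n$. The inner product thus has mean $e_U$ and variance at most $2e_U/n+d_U/n^2$.

Eq. 7 gives $\sqrt{d_U}/n\le\theta_U/\ell$. By Chebyshev's inequality, each vote is wrong with probability at most $1/4$, and the majority is wrong with probability at most $e^{-G/8}\le L^{-5K}$. By a union bound, with high probability all tests are correct. The search then reaches every neighborhood through its subsets, and accepts at most $L2^K$ sets. □

**Corollary 1.** *Let $f$ be a GNK fitness function with unknown neighborhoods of known common size $K$. Suppose $L\ge\ell^C$ for a sufficiently large absolute constant $C$, and $(q-1)^r\ge\ell^{12}$ for some $r\le K$. Given the noiseless order of $N\ge(1+\varepsilon)S$ independent uniform sequences, with probability at least $1-2\varepsilon$ the neighborhood search and the linear program return, in time $L^r\,\mathrm{poly}(N)$, an estimate with $\|\hat f-F\|\le\ell^CS/N^2$.*

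*Proof.* Each nonconstant character belongs to at most $D$ neighborhoods, so $S\ge L(Q-1)/D\ge LQ/2D$. Hence $N\ge(1+\varepsilon)S$ implies both Eq. 4, with the constant of Theorem 1, and Eq. 7. Apply Theorems 1(a) and 3 to the same library and take a union bound. □
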